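\documentclass[12pt]{article}
\usepackage{amssymb,amsmath}
\numberwithin{equation}{section}
\allowdisplaybreaks

\newenvironment{Proof}{\removelastskip\par\medskip
\noindent{\em Proof.} \rm}{\penalty-20\null\hfill$\square$\par\medbreak}

\newtheorem{prop}{Proposition}[section]
\newtheorem{lemma}[prop]{Lemma}
\newtheorem{definition}[prop]{Definition}
\newtheorem{theorem}[prop]{Theorem}
\newtheorem{remark}[prop]{Remark}

\DeclareMathOperator{\var}{Var}
\newcommand{\din}{\partial_{\rm in}}
\newcommand{\dout}{\partial_{\rm out}}
\newcommand{\F}{{\cal F}}

\title{A short proof of the Houdr\'e--Privault isoperimetric bounds
on configuration spaces}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}

\maketitle

\begin{abstract}
We give a short, self-contained proof of the bounds of Houdr\'e and Privault on
the isoperimetric and Poincar\'e constants of a Poisson measure with finite
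diffuse intensity, and we improve several of them. The isoperimetric constants
are bounded from below by inserting an exponential weight in the martingale
formula for the variance, and from above by a single test set. Two comparison
inequalities are misprinted in the original statement. We prove them in the form
reached by the original proof, and show that they are false as printed.
\end{abstract}

\noindent {\bf Key words:} Poisson measures, isoperimetric constants,
Poincar\'e inequality, martingales.
\\
{\em Mathematics Subject Classification.} 60G57, 60E15, 60G44.

\section{Introduction}

An isoperimetric constant measures how small the boundary of a set can be
relative to its probability. For a Poisson measure $\Pi$ with finite diffuse
intensity $\sigma$ on a metric space $X$, Houdr\'e and Privault \cite{hp}, see
also \cite{hp2}, defined boundaries through the addition or removal of one point.
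Taking the $L^p$ norm of the associated finite difference gradient, they obtained
isoperimetric constants $h_p$, $h_p^\pm$ and Poincar\'e constants $\lambda_p$,
$\lambda_p^\pm$, whose definitions are recalled in Sect.~\ref{s4}. With
$s=\sigma(X)$, their main result, Prop.~6.11 of \cite{hp}, gives
$\lambda_2=2\lambda_2^\pm=1$, $\lambda_\infty=1/s$, and
\begin{gather*}
\frac12\leq h_1\leq 4+4\sqrt s,\qquad
h_2\geq\frac1{\sqrt{2\pi}},\qquad
\max\left(\frac1{\sqrt{\pi s}},\frac1{2s}\right)\leq h_\infty
\leq\frac4s+\frac4{\sqrt s},
\\
h_2^+\leq\sqrt{1+\sqrt s},\qquad
h_\infty^+\leq\frac2{\sqrt s},\qquad
h_\infty^-\leq\frac2s+\frac{2\sqrt2}{\sqrt s}.
\end{gather*}
The deepest of these bounds are the two that contain the number $\pi$. They are
derived in \cite{hp} from the isoperimetric inequality of Bobkov and G\"otze
\cite{bg} for the Poisson distribution, by tensorization and cylindrical
approximation. The upper bounds are derived from co-area formulas and three
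inequalities of Cheeger type.

In this paper we prove all these bounds directly, and obtain in particular
$$
\frac12\leq h_1\leq 2+\sqrt s,\qquad
h_2\geq\frac12,\qquad
\max\left(\frac1{\sqrt{2s}},\frac1{2s}\right)\leq h_\infty
\leq\frac4s+\frac2{\sqrt s}.
$$
The Bobkov--G\"otze inequality, the tensorization and the approximation are
replaced by the estimate
\begin{equation}
\label{key}
\sqrt2\,\var(F)\leq E\left[\left(\int_X(F(\omega+\delta_x)-F(\omega))^2
\sigma(dx)\right)^{1/2}\right],\qquad 0\leq F\leq1,
\end{equation}
which follows in a few lines from the identity that yields the Poincar\'e
inequality. The Cheeger type inequalities are replaced by one example, the set
where the number of points exceeds its median. The statement in \cite{hp} also
contains the relations $\lambda_\infty^\pm\leq h_\infty^\pm/2$. These are
misprints for $\lambda_\infty^\pm/2\leq h_\infty^\pm$, which is what is proved
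there and here.

The model for \eqref{key} is Talagrand's inequality on the discrete cube
\cite{talagrand}. Martingale proofs of isoperimetric inequalities go back to
\cite{chl}, \cite{bm}. The closest argument to ours is that of Eldan and Gross
\cite{eg} on the cube, which also combines the quadratic variation of a Doob
martingale with the martingale property of its gradient. See \cite{eklm},
\cite{ccz} for recent approaches on the cube by random restrictions and by
curvature. Weighting by a function of the quadratic variation is a familiar
device from the proof of Fefferman's inequality for martingales, cf.\
\cite{garsia}. The point here is that an exponential weight gives \eqref{key} at
once, with no two-point inequality, induction, stopping time or stochastic
integral.

The paper is organized in the following way. Sect.~\ref{s2} contains the notation
and two classical identities, with their proofs. Inequality \eqref{key} is proved
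in Sect.~\ref{s3} and the main theorem in Sect.~\ref{s4}. The rest is not needed
for that proof: Sect.~\ref{s5} shows that the same weight also recovers the
Bobkov--G\"otze inequality on configuration space, and the Appendix deals with the
misprints and with a convention on medians.

\section{Preliminaries}
\label{s2}

Throughout, $\sigma$ is a Borel measure without atoms on a metric space $X$, with
$0<s=\sigma(X)<\infty$, and all sets and functions are measurable. Let $\Omega$ be
the set of finite sums $\omega$ of Dirac masses on $X$, with the $\sigma$-algebra
generated by the maps $\omega\mapsto\omega(B)$, and let $N(\omega)=\omega(X)$.
Repeated points are allowed, but almost surely do not occur. The Poisson measure
$\Pi$ is given by
\begin{equation}
\label{series}
E[F]=e^{-s}\sum_{n=0}^\infty\frac1{n!}\int_{X^n}
F(\delta_{x_1}+\cdots+\delta_{x_n})\,\sigma(dx_1)\cdots\sigma(dx_n).
\end{equation}

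\begin{definition}
For $F:\Omega\to\mathbb R$ let $\nabla_xF(\omega)=F(\omega+\delta_x)-F(\omega)$,
$$
D_xF(\omega)=
\begin{cases}
F(\omega)-F(\omega+\delta_x), & x\notin\omega,\\
F(\omega)-F(\omega-\delta_x), & x\in\omega,
\end{cases}
$$
and $D_x^\pm F=\max(0,\pm D_xF)$.
\end{definition}
We write $\Vert\cdot\Vert$ and $\langle\cdot,\cdot\rangle$ for the norm and scalar
product of $L^2(\sigma)$, and $\vert\cdot\vert_p$ for the norm of
$L^p(\frac{\sigma+\omega}2)$. Since $D_xF=-\nabla_xF$ for $\sigma$-a.e.\ $x$,
\begin{equation}
\label{compare}
\Vert\nabla F\Vert\leq\sqrt2\,\vert DF\vert_2
\qquad\mbox{and}\qquad
\Vert\nabla F\Vert\leq\sqrt s\,\vert DF\vert_\infty .
\end{equation}
The functions $\vert D^+1_A\vert_\infty$, $\vert D^-1_A\vert_\infty$ and
$\vert D1_A\vert_\infty$ take the values $0$ and $1$. They are the indicators of
the inner boundary $\din A\subset A$, of the outer boundary $\dout A\subset A^c$,
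and of $\partial A=\din A\cup\dout A$.

A shift of the index in \eqref{series} gives Mecke's identity \cite{mecke},
\begin{equation}
\label{mecke}
E\left[\int_Xu(\omega,\omega+\delta_x)\sigma(dx)\right]
=E\left[\int_Xu(\omega-\delta_x,\omega)\omega(dx)\right],\qquad u\geq0.
\end{equation}
With $u(\omega,\omega')=((F(\omega')-F(\omega))^\pm)^2$ it yields
\begin{equation}
\label{sym}
E[\vert DF\vert_2^2]=2E[\vert D^\pm F\vert_2^2]=E[\Vert\nabla F\Vert^2].
\end{equation}

Next, let independent points with law $\sigma/s$ arrive at the jump times of a
Poisson process of rate $s$. Let $\omega_t$ be the configuration present at time
$t$, and $(\F_t)$ its filtration. Then $\omega_1$ has law $\Pi$, and from now on
$F$ and $\nabla F$ are evaluated at $\omega_1$ inside expectations. The process
has independent increments, and its semigroup
$P_tF(\omega)=E[F(\omega+\omega_t)]$ commutes with $\nabla_x$. By \eqref{series}
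applied to $t\sigma$ we have $P_t=e^{tL}$, where
$$
LF=\int_X\nabla_xF\,\sigma(dx)
$$
is a bounded operator for the supremum norm. For bounded $F$ and $t\in[0,1]$, let
\begin{equation}
\label{g}
g_t(x)=\nabla_xP_{1-t}F(\omega_t)=E[\nabla_xF\mid\F_t],
\qquad
Q_t=\int_0^t\Vert g_r\Vert^2dr .
\end{equation}
The following variance identity is classical. See, e.g., \cite{wu}, \cite{lp} for
formulas of this kind and for the Poincar\'e inequality \eqref{l2} below.

\begin{lemma}
\label{lvar}
For bounded $F$ and $t\in[0,1]$ we have $\var(F\mid\F_t)=E[Q_1-Q_t\mid\F_t]$.
\end{lemma}
\begin{Proof}
Since $L(G^2)-2GLG=\Vert\nabla G\Vert^2$, we have
$$
\frac d{dr}P_{r-t}\left((P_{1-r}F)^2\right)
=P_{r-t}\left(\Vert\nabla P_{1-r}F\Vert^2\right).
$$
Integrate over $r\in[t,1]$ and evaluate at $\omega_t$.
\end{Proof}

\section{Two variance inequalities}
\label{s3}

\begin{prop}
\label{pvar}
We have
\begin{align}
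\label{l2}
\var(F)&\leq E[\Vert\nabla F\Vert^2], && F\in L^2(\Pi),
\\
\label{l1}
\sqrt2\,\var(F)&\leq E[\Vert\nabla F\Vert], && 0\leq F\leq1 .
\end{align}
\end{prop}
\begin{Proof}
For bounded $F$, Lemma~\ref{lvar} gives $\var(F)=E[Q_1]$, and \eqref{l2} follows
from \eqref{g} and Jensen's inequality. It extends to $L^2(\Pi)$ because
truncating $F$ does not increase $\vert\nabla_xF\vert$.

Let now $0\leq F\leq1$. Integrating the derivative of
$t\mapsto(Q_t-Q_1)e^{-4Q_t}$ we get
$$
Q_1=\int_0^1\big(1+4(Q_1-Q_t)\big)e^{-4Q_t}\Vert g_t\Vert^2dt .
$$
By Lemma~\ref{lvar}, $E[Q_1-Q_t\mid\F_t]=\var(F\mid\F_t)\leq1/4$. Hence,
conditioning on $\F_t$ and then using \eqref{g},
$$
\var(F)\leq2E\left[\int_0^1e^{-4Q_t}\Vert g_t\Vert^2dt\right]
=2E\left[\int_0^1e^{-4Q_t}\langle g_t,\nabla F\rangle dt\right].
$$
By the Cauchy--Schwarz inequality, the last integral is at most
$$
\Vert\nabla F\Vert\left(\int_0^1e^{-8Q_t}\Vert g_t\Vert^2dt\right)^{1/2}
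=\Vert\nabla F\Vert\left(\frac{1-e^{-8Q_1}}8\right)^{1/2}
\leq\frac{\Vert\nabla F\Vert}{2\sqrt2},
$$
which proves \eqref{l1}.
\end{Proof}

\section{Bounds on the isoperimetric constants}
\label{s4}

The constants below are those of Sect.~6 of \cite{hp}.
\begin{definition}
For $p\in[1,\infty]$ set
$$
h_p=\inf_{0<\Pi(A)<\frac12}\frac{E[\vert D1_A\vert_p]}{\Pi(A)},
\qquad
\lambda_p=\inf_F\frac{E[\vert DF\vert_p^2]}{\var(F)},
\qquad
k_\infty^+=\inf_F\frac{E[\vert D^+F\vert_\infty]}{E[(F-m(F))^+]},
$$
where $m(F)$ is the largest median of $F$, and $F$ ranges over the functions for
which the denominator is positive and finite. Replacing $D$ with $D^\pm$ defines
$h_p^\pm$ and $\lambda_p^\pm$.
\end{definition}
Any other choice of median gives the same $k_\infty^+$, cf.\ Prop.~\ref{pmed}.

\begin{theorem}
\label{main}
For every diffuse intensity $\sigma$ with total mass $s\in(0,\infty)$ we have
\begin{align}
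\label{a1}
&\lambda_2=2\lambda_2^\pm=1,\qquad\lambda_\infty=\frac1s,\qquad
\lambda_\infty^+=\lambda_\infty^-\leq\min\left(1,\frac1s\right)\leq\frac1{\sqrt s},
\\
\label{a2}
&\frac12\leq h_1=2h_1^\pm\leq2+\sqrt s,
\\
\label{a3}
&\frac12\leq h_2,\qquad h_2^+\leq\sqrt{1+\sqrt s/2},
\\
\label{a4}
&\max\left(\frac1{\sqrt{2s}},\frac1{2s}\right)\leq h_\infty
\leq\frac4s+\frac2{\sqrt s},
\\
\label{a5}
&\frac{\lambda_\infty^\pm}2\leq h_\infty^\pm\leq\frac2s+\frac1{\sqrt s},
\\
\label{a6}
&k_\infty^+=h_\infty^+\leq\frac2{\sqrt s}.
\end{align}
\end{theorem}
\begin{Proof}
\begin{description}
\item{- Proof of \eqref{a1}.}
By \eqref{l2}, \eqref{sym} and \eqref{compare} we have
$\lambda_2=2\lambda_2^\pm\geq1$ and $\lambda_\infty\geq1/s$. Equality is attained
at $F=N$, for which $\var(N)=\Vert\nabla N\Vert^2=s$ and $\vert DN\vert_\infty=1$.
Since $D^-F=D^+(-F)$ and $\vert D^+N\vert_\infty=1_{\{N\geq1\}}$, we also get
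$\lambda_\infty^-=\lambda_\infty^+\leq(1-e^{-s})/s\leq\min(1,1/s)$.

\item{- Lower bounds in \eqref{a2}--\eqref{a5}.}
Let $0<\Pi(A)<1/2$, so that $\var(1_A)\geq\Pi(A)/2$. As $D_x1_A\in\{-1,0,1\}$,
Relation \eqref{sym} and Prop.~\ref{pvar} give
$$
E[\vert D1_A\vert_1]=2E[\vert D^\pm1_A\vert_1]=E[\Vert\nabla1_A\Vert^2]
\geq\frac{\Pi(A)}2,
\qquad
E[\Vert\nabla1_A\Vert]\geq\frac{\Pi(A)}{\sqrt2}.
$$
Thus $h_1=2h_1^\pm\geq1/2$. The lower bounds on $h_2$ and $h_\infty$ follow since,
by \eqref{compare}, $\Vert\nabla1_A\Vert\leq\sqrt2\,\vert D1_A\vert_2$ and
$\Vert\nabla1_A\Vert\leq\sqrt s\,1_{\partial A}$. Taking $F=1_A$ in the definition
of $\lambda_\infty^\pm$ gives $\lambda_\infty^\pm\leq2h_\infty^\pm$.

\item{- Upper bounds in \eqref{a2}--\eqref{a5}.}
Let $p_j=\Pi(N=j)$ and $q_j=\Pi(N>j)$. From $np_n=sp_{n-1}$ and the
Cauchy--Schwarz inequality,
\begin{equation}
\label{cov}
sp_j=\sum_{n>j}(n-s)p_n={\rm Cov}(N,1_{\{N>j\}})\leq\sqrt{sq_j(1-q_j)}.
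\end{equation}
Let $k\geq0$ be the smallest integer such that $q_k<1/2$, and set
$$
A=\{N>k\},\qquad q=q_k,\qquad\theta=\sqrt{\frac{1-q}{sq}}.
$$
Since $q_{k+1}<q<1/2$, \eqref{cov} shows that $p_k$ and $p_{k+1}$ are both at most
$\theta q$. By the choice of $k$ we have $1\leq2(q+p_k)$, hence
$s\theta^2=(1-q)/q\leq1+2\theta$, and so
$$
\theta\leq\frac{1+\sqrt{1+s}}s\leq\frac2s+\frac1{\sqrt s}.
$$
Now $\dout A=\{N=k\}$, $\din A=\{N=k+1\}$ and
$E[\vert D1_A\vert_1]=E[\Vert\nabla1_A\Vert^2]=sp_k$. As $D^+1_A$ vanishes outside
$A$, we also have
$E[\vert D^+1_A\vert_2]^2\leq qE[\vert D^+1_A\vert_2^2]=qsp_k/2$. Therefore
$$
h_1\leq s\theta,\qquad h_2^+\leq\sqrt{s\theta/2},\qquad
h_\infty\leq2\theta,\qquad h_\infty^\pm\leq\theta .
$$

\item{- Proof of \eqref{a6}.}
The inequality follows from \eqref{a5} if $s\geq4$, and from $h_\infty^+\leq1$ if
$s\leq4$. Taking $F=1_A$ shows that $k_\infty^+\leq h_\infty^+$. For the converse
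we use level sets, as in \cite{hp}. If $\omega\in\din\{F>t\}$ then
$F(\omega)-\vert D^+F(\omega)\vert_\infty\leq t<F(\omega)$. Since $\Pi(F>t)<1/2$
for $t>m(F)$, this gives
$$
E[\vert D^+F\vert_\infty]\geq\int_{m(F)}^\infty\Pi(\din\{F>t\})dt
\geq h_\infty^+E[(F-m(F))^+].
$$
\end{description}
\end{Proof}

\begin{remark}\rm
The introduction of \cite{hp} announces $1/2\leq h_1\leq2+2\sqrt s$, which is
contained in \eqref{a2}. The formula displayed for $h_1$ at that place is the one
defining $h_2$. With that reading the lower bound still holds, by \eqref{a3}. The
upper bound cannot be meant for $h_2$, because
$\vert D1_A\vert_2\geq\Vert\nabla1_A\Vert^2/\sqrt{2s}$ and \eqref{l2} give
$h_2\geq1/\sqrt{8s}$.
\end{remark}

\section{A remark on the Bobkov--G\"otze inequality}
\label{s5}

Let $I=\Phi'\circ\Phi^{-1}$, where $\Phi$ is the standard normal distribution
function, with $I(0)=I(1)=0$. This function is continuous and concave on $[0,1]$,
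and $I''=-1/I$ on $(0,1)$. The next inequality is Prop.~2.5 of \cite{hp}, where it
is deduced from \cite{bg}. We did not need it above, but it follows from the same
argument as \eqref{l1}.

\begin{prop}
For $F:\Omega\to[0,1]$ we have
\begin{equation}
\label{bobkov}
I(E[F])\leq E\left[\sqrt{I(F)^2+2\Vert\nabla F\Vert^2}\right].
\end{equation}
\end{prop}
\begin{Proof}
By dominated convergence we may assume that
$\varepsilon\leq F\leq1-\varepsilon$ for some $\varepsilon>0$. For
$a,b\in(0,1)$, Taylor's formula and the bound $I((1-v)a+vb)\geq(1-v)I(a)$ give
\begin{equation}
\label{taylor}
I(a)+I'(a)(b-a)-I(b)=\int_0^1\frac{(b-a)^2(1-v)}{I((1-v)a+vb)}dv
\leq\frac{(b-a)^2}{I(a)}.
\end{equation}
Denote the left-hand side by $R(a,b)$, and let $M_t=P_{1-t}F(\omega_t)$. The
computation in Lemma~\ref{lvar}, with $I$ in place of the square, shows that
$I(M_t)=E[Y_t\mid\F_t]$, where
$$
Y_t=I(F)+\int_t^1\beta_rdr,\qquad
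\beta_t=\int_XR(M_t,M_t+g_t(x))\sigma(dx)\leq\frac{\Vert g_t\Vert^2}{I(M_t)}.
$$
Set $u_t=g_t/I(M_t)$ and $w_t=\exp(-\int_0^t\Vert u_r\Vert^2dr)$. Integrating the
derivative of $w_tY_t$, conditioning on $\F_t$ and using \eqref{g}, we get
\begin{align*}
I(E[F])=E[Y_0]
&=E\left[w_1I(F)+\int_0^1w_t\big(\beta_t+\Vert u_t\Vert^2I(M_t)\big)dt\right]
\\
&\leq E\left[w_1I(F)+2\int_0^1w_t\langle u_t,\nabla F\rangle dt\right].
\end{align*}
Since $w_1^2+2\int_0^1w_t^2\Vert u_t\Vert^2dt=1$, the Cauchy--Schwarz inequality
gives \eqref{bobkov}.
\end{Proof}
Inequality \eqref{taylor} is the first order form of \eqref{bobkov} as $s\to0$,
and in this sense it is implicit in \cite{bg}.

\section{Appendix}

This appendix settles two points in the comparison of Th.~\ref{main} with
Prop.~6.11 of \cite{hp}. First, the relations
$\lambda_\infty^\pm\leq h_\infty^\pm/2$ printed there cannot replace the lower
bounds in \eqref{a5}.

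\begin{prop}
If $s>\log2$ is close enough to $\log2$, then $\lambda_\infty^\pm>h_\infty^\pm/2$.
\end{prop}
\begin{Proof}
The sets $\{\omega(B)\geq1\}$ with $\sigma(B)\uparrow\log2$ have inner boundary
$\{\omega(B)=1\}$, and the sets $\{\omega(B)=0\}$ with
$\sigma(B)\downarrow\log2$ have outer boundary $\{\omega(B)=1\}$. Hence
$h_\infty^\pm\leq\log2$ whenever $s>\log2$.

Let $F$ be bounded and $Z=N(\omega_1)-N(\omega_t)$. We have
$E[2^Z\mid\F_t]=e^{s(1-t)}$, so the conditional Cauchy--Schwarz inequality in
\eqref{g} gives
$E[\Vert g_t\Vert^2]\leq e^{s(1-t)}E[2^{-Z}\Vert\nabla F\Vert^2]$. Given
$\omega_1$, the variable $Z$ is binomial with parameters $N$ and $1-t$. Therefore
$$
\var(F)\leq E[\rho_N\Vert\nabla F\Vert^2],\qquad
\rho_n=\int_0^1e^{sv}(1-v/2)^ndv,
$$
and this extends to $L^2(\Pi)$ by truncation. Splitting $\nabla F$ into its
negative and positive parts and applying \eqref{mecke} to the latter, we get
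$\var(F)\leq E[c_N\vert D^+F\vert_\infty^2]$, where, by integration by parts,
$$
c_n:=s\rho_n+n\rho_{n-1}=2-2^{1-n}e^s+3s\rho_n .
$$
When $s=\log2$, the inequality $2^v\leq1+v$ bounds $\rho_0,\ldots,\rho_5$ by
$$
\frac32,\quad\frac{13}{12},\quad\frac{13}{16},\quad\frac{101}{160},\quad
\frac{81}{160},\quad\frac{187}{448}.
$$
As $3\log2<2.08$, this gives $c_n<2.82$ for $n\leq4$, and
$c_n\leq2+3s\rho_5<2.87$ for $n\geq5$. Passing to $s=\log2+\varepsilon$ multiplies
each $c_n$ by at most $e^\varepsilon(1+\varepsilon/\log2)$. Since $2.87<2/\log2$,
for small $\varepsilon$ we obtain
$\lambda_\infty^-=\lambda_\infty^+\geq1/\sup_nc_n>(\log2)/2$.
\end{Proof}

Second, \cite{hp} does not specify which median is used.

\begin{prop}
\label{pmed}
If $\Pi(A)=1/2$ then $\Pi(\din A)\geq h_\infty^+/2$. Consequently the proof of
\eqref{a6} applies to any choice of the median $m(F)$.
\end{prop}
\begin{Proof}
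Assume first that $\Pi(A\cap\{N\geq2\})>0$. Divide $X$ into finitely many sets of
measure at most $\varepsilon<1/4$. For some union $B$ of at most two of them, the
set $A'=A\cap\{\omega(B)\leq1\}$ satisfies $1/2-2\varepsilon\leq\Pi(A')<1/2$. Since
$\din A'\subset\din A\cup\{\omega(B)\geq1\}$, we have
$h_\infty^+(1/2-2\varepsilon)\leq\Pi(\din A)+2\varepsilon$, and we let
$\varepsilon\to0$.

Otherwise $A\subset\{N\leq1\}$ a.s. Then either $\din A=A$ a.s., and we use
$h_\infty^+\leq1$, or $A=\{N\leq1\}$ a.s. In the latter case $s<2$, so that
$\Pi(\din A)=p_1\geq p_2=\Pi(\din A^c)$, and the first case applies to $A^c$.
\end{Proof}

\small

\begin{thebibliography}{99}

\bibitem{bm}
F.~Barthe and B.~Maurey.
Some remarks on isoperimetry of Gaussian type.
{\em Ann. Inst. H. Poincar\'e Probab. Statist.}, 36:419--434, 2000.

\bibitem{bg}
S.~G. Bobkov and F.~G\"otze.
Discrete isoperimetric and Poincar\'e-type inequalities.
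{\em Probab. Theory Related Fields}, 114:245--277, 1999.

\bibitem{chl}
M.~Capitaine, E.~P. Hsu, and M.~Ledoux.
Martingale representation and a simple proof of logarithmic Sobolev inequalities
on path spaces.
{\em Electron. Comm. Probab.}, 2:71--81, 1997.

\bibitem{ccz}
Z.~Chen, Z.~Chen, and X.~Zhang.
Discrete isoperimetric inequalities via curvature.
arXiv:2609.24687, 2026.

\bibitem{eg}
R.~Eldan and R.~Gross.
Concentration on the Boolean hypercube via pathwise stochastic analysis.
{\em Invent. Math.}, 230:935--994, 2022.

\bibitem{eklm}
R.~Eldan, G.~Kindler, N.~Lifshitz, and D.~Minzer.
Isoperimetric inequalities made simpler.
arXiv:2204.06686, 2022.

\bibitem{garsia}
A.~M. Garsia.
{\em Martingale Inequalities: Seminar Notes on Recent Progress}.
W.~A. Benjamin, 1973.

\bibitem{hp}
C.~Houdr\'e and N.~Privault.
Surface measures and related functional inequalities on configuration spaces.
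Manuscript dated 2003, arXiv:2103.11546, 2021.

\bibitem{hp2}
C.~Houdr\'e and N.~Privault.
Isoperimetric and related bounds on configuration spaces.
{\em Statist. Probab. Lett.}, 78:2154--2164, 2008.

\bibitem{lp}
G.~Last and M.~D. Penrose.
Poisson process Fock space representation, chaos expansion and covariance
inequalities.
{\em Probab. Theory Related Fields}, 150:663--690, 2011.

\bibitem{mecke}
J.~Mecke.
Station\"are zuf\"allige Ma{\ss}e auf lokalkompakten Abelschen Gruppen.
{\em Z. Wahrscheinlichkeitstheorie verw. Gebiete}, 9:36--58, 1967.

\bibitem{talagrand}
M.~Talagrand.
Isoperimetry, logarithmic Sobolev inequalities on the discrete cube, and Margulis'
graph connectivity theorem.
{\em Geom. Funct. Anal.}, 3:295--314, 1993.

\bibitem{wu}
L.~Wu.
A new modified logarithmic Sobolev inequality for Poisson point processes and
several applications.
{\em Probab. Theory Related Fields}, 118:427--438, 2000.

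\end{thebibliography}

\end{document}
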